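# One Hidden Cause Can Force an Almost Complete Graph of False Arrows in Causal Models with Pairwise Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Generative Neural Networks (CGNN) account for hidden causes by giving each pair of adjacent variables an independent shared noise. We determine how many false arrows this model can be forced to use when the data come from one hidden common cause of $d$ variables and no variable acts on another. Graph and mechanisms may both be chosen after seeing the distribution. Firstly, for every $\eta>0$ and all large $d$, there is a distribution of $d$ binary variables at total variation distance at least $1-2^{-c(\eta)d}$ from every model with at most $(1-\eta)\binom d2$ arrows. This holds even if each noise is shared by $c(\eta)\log d$ variables, or by $c(\eta)d$ variables when the alphabets are large. Secondly, with pairwise noises, arbitrary finite alphabets and error below $1/(2d^5)$, the worst-case number of arrows is exactly $\binom{d-1}2$. Finally, the lower bounds extend to smooth positive densities on a cube, for mechanisms with a fixed Lipschitz bound in their observed causes. This covers weight-bounded networks of any width.

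## 1 Introduction

A generative model can match the observations and still be wrong about interventions. Consider the process

$$H\sim\text{Bernoulli}(1/2),\qquad X_1\leftarrow H,\quad X_2\leftarrow H,\quad X_3\leftarrow H,$$

with $H$ unobserved. Three independent noises, one for each pair of variables, cannot by themselves reproduce this distribution (Fritz, 2012; Steudel and Ay, 2015). One arrow repairs the fit:

$$X_1\leftarrow E_{12},\qquad X_2\leftarrow E_{12},\qquad X_3\leftarrow X_1.$$

The repaired model wrongly predicts that acting on $X_1$ changes $X_3$.

Pairwise noises are how Goudet et al. (2018, Section 6) extend CGNN to confounded data. They present this as the most general model of pairwise confounding on a skeleton. In their experiments, all effects of a deleted variable are joined in the skeleton, and a penalty on the number of arrows is meant to remove the false ones. For this to succeed in general, their representation results (Propositions 1–3) would have to extend to hidden causes with few additional arrows.

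We show that in the worst case almost every possible arrow is needed. This remains true if the variables are binary, the noises are shared by larger groups, and the model only has to capture an exponentially small part of the distribution. We also find the exact number of arrows needed for an accurate fit.

Section 2 defines the models and Section 3 reviews earlier work. Section 4 states the results for discrete variables, and Section 5 transfers them to continuous ones. Section 6 discusses their limits. All proofs are in the Appendix.

## 2 Problem setting

A *functional causal model (FCM) of order $r$* on $[d]=\{1,\dots,d\}$ consists of a directed acyclic graph $\mathcal G$, independent noises $E_F$ for all $F\subseteq[d]$ with $1\le|F|\le r$, and equations

$$X_v\leftarrow f_v(X_{\mathrm{Pa}(v)},\omega_v),\qquad \omega_v=(E_F)_{F\ni v}.\tag{1}$$

The noises may have any distributions, and the $f_v$ may be any measurable functions. A CGNN with confounders, on any skeleton and of any width, is an FCM of order 2.

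### 2.1 Notations

The number of arrows is $|\mathcal G|$, the target distribution is $P$, and the distribution generated by (1) is $Q$. For finitely supported $P$, the *overlap* is

$$\mathrm{ov}(P,Q)=\sum_x\min(P(x),Q(x))=1-\mathrm{TV}(P,Q).$$

Logarithms are in base 2.

### 2.2 Properties

***One hidden cause.*** Every $P$ is generated by a hidden variable $H\sim P$ and the equations $X_v\leftarrow H_v$. With this ground truth, every arrow of $\mathcal G$ is false.

***Outcome probabilities.*** By acyclicity,

$$Q(x)=\Pr\big[f_v(x_{\mathrm{Pa}(v)},\omega_v)=x_v\text{ for all }v\big].\tag{2}$$

Replacing outputs outside the alphabet of $P$ by outputs inside it can therefore only increase the overlap. For discrete targets we assume this has been done.

## 3 State of the art

### 3.1 Pairwise and higher-order confounders

Order 2 is the *pairwise expansion* of a mixed graph (Zhao, 2025). It is known to be less expressive than a common cause of three variables (Fritz, 2012; Evans, 2016). Steudel and Ay (2015) show that $d$ copies of a random bit need a common ancestor. At order 2 this forces $d-2$ arrows, and that many suffice for their example.

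Finner's inequality (Finner, 1992; Renou et al., 2019) gives further constraints. Its entropy form for (1) is

$$\sum_v H(X_v\mid X_{\mathrm{Pa}(v)})\le rH(X).$$

Every distribution satisfies this when $\mathcal G$ is a disjoint union of $r$ complete graphs. It therefore cannot force more than a fraction $1/r$ of the arrows.

### 3.2 Graphs that generate every distribution

Henson et al. (2014) and Evans (2016) give rules that can show that a graph generates all distributions. Khanna et al. (2023) and Ansanelli et al. (2025) study converses for small graphs, with nearly complete answers on up to four observed variables. In that work the graph is fixed, and one looks for a distribution that it cannot generate exactly.

### 3.3 Discussion

Causal discovery has the opposite order of quantifiers: the distribution is fixed, and the algorithm searches over graphs. A lower bound then needs one distribution that defeats all sparse graphs, in all variable orders, with a margin. We know of no earlier sharp bound of this kind.

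Simply counting models does not give one. With no arrows at all, setting $X_j=E_{1j}$ for $j\ge2$ lets $X_1$ be an arbitrary function of the other variables. Shared noises also let variables relay information that is invisible in the observed distribution (Evans, 2021).

Our proofs borrow four ideas:

- codes as distributions that are hard to sample (Lovett and Viola, 2012);
- superposition codes (Cover, 1972);
- replacing a source of randomness by a short list of its values (Han and Verdú, 1993);
- incident point–line pairs, whose mutual information cannot be extracted (Muchnik, 1998).

## 4 The number of false arrows

### 4.1 What shared noises always achieve

The first statement is the benchmark. It is an instance of the known rules of Section 3.2.

**Proposition 1.** *Let $1\le r\le d$. Every distribution on $\mathbb R^d$ is generated by an FCM of order $r$ with $\binom{d-r+1}2$ arrows.*

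*Proof.* In Appendix A.1.

### 4.2 Approximate fits need almost all arrows

The main result is that, asymptotically, nothing better is possible, even with error close to 1.

**Proposition 2.** *For every $\eta\in(0,1)$ there are $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $L\ge1$ there is a distribution $P$ of $d$ variables, each with values in $\{0,1\}^L$, such that every FCM of order $r$ with*

$$r\le c\min\{d,\log(dL)\}\qquad\text{and}\qquad|\mathcal G|\le(1-\eta)\binom d2$$

*satisfies $\mathrm{TV}(P,Q)\ge1-2^{-cdL}$.*

*Proof.* In Appendix A.2.

Taking $L=1$ gives binary variables, and covers order 2 once $d$ is large. Taking $L=4^d$ allows order $cd$. This range is optimal up to the value of $c$, since by Proposition 1 order $\lceil\eta d\rceil+1$ saves a fraction $\eta$ of the arrows.

The distribution is a random code with several layers. Layer $j$ can be decoded from a fraction $s_j$ of the variables, and the $s_j$ are spread evenly over $(0,1)$. If the graph misses a constant fraction of the arrows, then for some $j$ too many variables have too few parents to decode layer $j$. We show that their mechanisms would compress that layer, which is impossible for a random code.

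### 4.3 The exact number for pairwise noises

**Proposition 3.** *For every $d\ge3$ there is an explicit finitely supported distribution $P$ of $d$ variables such that every FCM of order 2 with fewer than $\binom{d-1}2$ arrows satisfies $\mathrm{TV}(P,Q)\ge1/(2d^5)$. Consequently, for $0\le\epsilon<1/(2d^5)$,*

$$\max_{P\text{ finitely supported}}\ \min\big\{|\mathcal G|:\ \text{order }2,\ \mathrm{TV}(P,Q)\le\epsilon\big\}=\binom{d-1}2.$$

*Proof.* In Appendix A.3.

In the worst case, the $\binom d2$ shared noises thus save exactly $d-1$ arrows compared with a complete graph.

## 5 Continuous variables and the CGNN score

Call an FCM on $\mathbb R^d$ *$\Lambda$-regular* if, for all $v,x,x',\omega_v$,

$$|f_v(x,\omega_v)-f_v(x',\omega_v)|\le\Lambda\|x-x'\|_\infty .$$

Nothing is assumed about the dependence on the noises. A one-hidden-layer ReLU mechanism, with output weights $\bar w_k$ and weights $\hat w_{jk}$ on its observed causes, qualifies whenever $\sum_{j,k}|\bar w_k\hat w_{jk}|\le\Lambda$. Its width is unrestricted.

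**Proposition 4.** *Let $P$ be a distribution on $\{0,\dots,D\}^d$ at total variation distance at least $t$ from every FCM of order $r$ with at most $e$ arrows. Let $\Lambda>0$ and $0<\epsilon<t$. There is a distribution $\tilde P$ with a smooth, strictly positive density on a cube, generated by one hidden cause and no arrows, and there is $\gamma>0$, such that every $\Lambda$-regular FCM of order $r$ with at most $e$ arrows satisfies*

$$\mathrm{TV}(\tilde P,Q)\ge t-\epsilon,\qquad \mathrm{MMD}(\tilde P,Q)\ge\gamma.$$

*Here MMD is the population Maximum Mean Discrepancy for any fixed Gaussian kernel.*

*Proof.* In Appendix A.4.

Such densities meet the density assumption of Goudet et al. (2018). Combining Propositions 3 and 4, a $\Lambda$-regular CGNN can bring its MMD below $\gamma$ only by using at least $\binom{d-1}2$ false arrows. Neither a larger width nor a better graph search changes this.

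## 6 Discussion and Perspectives

In the worst case, pairwise noises save only a vanishing fraction of the arrows needed to imitate a hidden cause. On large alphabets, saving a constant fraction requires noises shared by a constant fraction of the variables.

These results do not predict the behaviour of CGNN on small benchmarks. The hidden causes have very many states. The distribution of Proposition 2 is chosen at random, and its constants are poor. In Proposition 4 the density depends on $\Lambda$, and $\gamma$ is not quantified. We make no claim for densities with unrestricted mechanisms, where causal models can become untestable (Gunsilius, 2021).

Two questions remain open: whether Proposition 2 holds for binary variables up to order $cd$, and whether it holds for an explicit distribution.

## References

- Ansanelli, M. M., Wolfe, E., and Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.
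- Cover, T. (1972). Broadcast channels. *IEEE Trans. Inf. Theory*, 18.
- Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Stat.*, 43.
- Evans, R. J. (2021). Dependency in DAG models with hidden variables. arXiv:2106.07523.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20.
- Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. *New J. Phys.*, 14.
- Goudet, O., Kalainathan, D., Caillou, P., Guyon, I., Lopez-Paz, D., and Sebag, M. (2018). Learning functional causal models with generative neural networks. arXiv:1709.05321.
- Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika*, 108.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39.
- Henson, J., Lal, R., and Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.*, 16.
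- Khanna, S., Ansanelli, M. M., Pusey, M. F., and Wolfe, E. (2023). Classifying causal structures: ascertaining when classical correlations are constrained by inequalities. arXiv:2308.02380.
- Lovett, S. and Viola, E. (2012). Bounded-depth circuits cannot sample good codes. *Comput. Complexity*, 21.
- Mitzenmacher, M. and Upfal, E. (2005). *Probability and Computing*. Cambridge University Press.
- Muchnik, An. A. (1998). On common information. *Theoret. Comput. Sci.*, 207.
- Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N., and Brunner, N. (2019). Limits on correlations in networks for quantum and no-signaling resources. *Phys. Rev. Lett.*, 123.
- Simon-Gabriel, C.-J., Barp, A., Schölkopf, B., and Mackey, L. (2023). Metrizing weak convergence with maximum mean discrepancies. *JMLR*, 24.
- Steudel, B. and Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy*, 17.
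- Zhao, Q. (2025). On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Put $j\to k$ exactly when $k\ge j+r$. This gives $\binom{d-r+1}2$ arrows. Let $U_j$ be a uniform noise shared by the variables $j,\dots,\min(j+r-1,d)$.

Conditional quantile functions give measurable $g_j$ such that the recursion $X_j=g_j(X_1,\dots,X_{j-1},U_j)$ generates the target. Variable $k$ reads $X_j$ for $j\le k-r$ from its parents, and it has $U_j$ for $k-r<j\le k$. It can therefore run the recursion up to $X_k$. ∎

### A.2 Proof of Proposition 2

We first show that independent noises can be replaced by short lists while keeping their product structure.

**Lemma 1.** *Let $W_1,\dots,W_K$ be independent and $X=\varphi(W_1,\dots,W_K)$. Let $(x_s)_{s\in S}$ be a finite nonempty family with $\Pr[X=x_s]\ge p>0$ for all $s$. Put $J=\log(1/p)+K+1$. There are nonempty finite sets $A_k$ of values of $W_k$ such that*

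$$\prod_k|A_k|\le(4J)^K/p,$$

*and $x_s\in\varphi(A_1\times\dots\times A_K)$ for at least $|S|/(2J)^K$ indices $s$.*

*Proof.* We construct sets $A_k$, subsets $S_k\subseteq S$ and numbers $p_k\in[2^{-k}p,1]$, starting from $S_0=S$ and $p_0=p$. The invariant is that each $s\in S_k$ has a tuple $a(s)\in A_1\times\dots\times A_k$ with

$$\Pr[\varphi(a(s),W_{k+1},\dots,W_K)=x_s]\ge p_k.$$

For $s\in S_{k-1}$, let

$$g_s(w)=\Pr[\varphi(a(s),w,W_{k+1},\dots,W_K)=x_s],$$

so that $\mathbb E g_s(W_k)\ge p_{k-1}$. Consider the thresholds $t_j=2^{j-1}p_{k-1}$, $j\ge0$, that are at most 1. There are at most $J$ of them, and $g_s\le t_0+\sum_jt_j\mathbf 1\{g_s\ge t_j\}$. Hence some threshold $t$ satisfies

$$\Pr[g_s(W_k)\ge t]\ge p_{k-1}/(2Jt).$$

One threshold, which we take as $p_k$, works for at least a fraction $1/J$ of $S_{k-1}$.

Draw $\lceil2Jp_k/p_{k-1}\rceil\le4Jp_k/p_{k-1}$ independent copies of $W_k$. For each of these indices $s$, some copy $w$ has $g_s(w)\ge p_k$ with probability at least $1/2$. So some outcome $A_k$ serves at least half of them, and those form $S_k$.

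The bounds on $|A_k|$ telescope. For $k=K$, the invariant says that $\varphi(a(s))=x_s$. ∎

We also use the following Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.4).

**(C)** A sum of independent indicators with mean at most $Y$ is at least $6Y$ with probability at most $2^{-6Y}$.

**Step 1: the distribution.** Put $n=dL$ and identify outcomes with vectors in $\mathbb F_2^n$. For $T\subseteq[d]$, write $x_T$ for the $|T|L$ bits of the variables in $T$. Throughout, $n$ is large in terms of $\eta$ only. Set

$$m=\lceil3/\eta\rceil,\qquad\mu=\frac1{2m},\qquad\varepsilon=\frac{\mu}{24},\qquad\zeta=\varepsilon^m.$$

For $1\le j\le m$, set

$$h_j=\varepsilon^{j-1},\qquad s_j=\frac jm-\mu,\qquad N_j=\lceil2^{s_jh_jn}\rceil,\qquad M_j=N_1\cdots N_j,$$

with $M_0=1$. Note that $\zeta\le\varepsilon h_j$ and $s_j\ge\mu$. Let $\theta_j\in(0,1/2]$ have binary entropy $h_j$.

Take a rooted tree of depth $m$ in which each node at level $j-1$ has $N_j$ children. Each node $w$ at level $j\ge1$ independently receives an increment $z(w)$ of $n$ independent Bernoulli$(\theta_j)$ bits. The label $x(w)$ is the sum of the increments on the path from the root to $w$. Let $P$ be the law of the label of a uniform leaf.

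Let $\mathcal T_j(T)$ be the set of patterns on $T$ whose Bernoulli$(\theta_j)$ probability lies between $2^{-h_j|T|L-\zeta n}$ and $2^{-h_j|T|L+\zeta n}$. Thus $|\mathcal T_j(T)|\le2^{h_j|T|L+\zeta n}$. A level-$j$ increment $z$ is *typical on $T$* if $z_T\in\mathcal T_j(T)$. Define the sumsets

$$B_j=\mathcal T_{j+1}([d])+\dots+\mathcal T_m([d]),\qquad B_m=\{0\}.$$

Summing geometric series gives $\log M_m\le2n$ and

$$\log N_j\le(s_j+\varepsilon)h_jn,\qquad\log|B_j|\le3\varepsilon h_jn,\qquad\log(M_m/M_j)\le2\varepsilon h_jn.\tag{3}$$

**Step 2: two properties of the tree.** By Hoeffding's inequality there is $c_1\in(0,\mu/2]$, depending only on $\eta$, such that an increment is atypical on a given $T$ with probability at most $2^{-c_1n}$. We have $M_j\ge2^{\mu n}$. So (C) and a union bound give the following with probability $1-o(1)$.

**(a)** For all $j$ and $T$, at most a fraction $6\cdot2^{-c_1n}$ of the level-$j$ increments are atypical on $T$.

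The next property also has probability $1-o(1)$.

**(b)** For all $j$, all nodes $u$ at level $j-1$, all $T$ with $|T|\ge jd/m$ and all patterns $y$ on $T$, fewer than $6n$ children $w$ of $u$ satisfy
$$z(w)_T\in\mathcal T_j(T)\cap\big(y+(B_j)_T\big).$$

Indeed, by (3) the expected number of such children is at most

$$N_j\,|B_j|\,2^{-h_j|T|L+\zeta n}\le2^{(5\varepsilon-\mu)h_jn}\le1.$$

Apply (C) with $Y=n$ to each of the at most $m2^{4n}$ triples $(u,T,y)$.

**Step 3: certificates.** Split $[d]$ into $b=\min\{d,\lfloor\frac12\log n\rfloor\}$ blocks of size at most $2d/b$. Let $\beta(v)$ be the block of $v$. Below, $I$ ranges over the nonempty sets of blocks, of which there are at most $\sqrt n$.

Fix a level $i$, and condition on levels $1,\dots,i-1$, assuming that they satisfy (b). A *certificate at level $i$* has three parts.

1. A DAG with a topological order, such that the set
$$U=\{v:|\mathrm{Pa}(v)|\le(i-1)d/m\}$$
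has at least $id/m$ elements.

2. Positive integers $a_I$ with $\prod_Ia_I\le M_m2^{\zeta n}$, such that the set
$$R=\Big\{v:\prod_{I\ni\beta(v)}a_I>2^{\zeta n}\Big\}$$
has at most $\zeta d$ elements.

3. For each $v\in U\setminus R$, a table $g_v:D_v\times\prod_{I\ni\beta(v)}[a_I]\to\{0,1\}^L$, where
$$D_v=\{x(u)_{\mathrm{Pa}(v)}:u\text{ at level }i-1\}+\mathcal T_i(\mathrm{Pa}(v))+(B_i)_{\mathrm{Pa}(v)}.$$

The set of certificates does not depend on levels $i,\dots,m$. Put

$$Y=M_i2^{-\mu h_in/2}\ \ge\ 2^{\mu h_in/2}.$$

Since $(i-1)/m=s_i-\mu$, we have $|D_v|\le M_i2^{(4\varepsilon-\mu)h_in}$ for $v\in U$. The tables therefore take at most $nM_i2^{(5\varepsilon-\mu)h_in}$ bits in total. The first two parts take $O(n^2)$ bits. Hence there are at most $2^Y$ certificates.

**Step 4: a certificate covers few nodes.** Given a certificate, let $T$ consist of the first $\lfloor(i-1)d/m\rfloor+1$ vertices in its order. Then $T\subseteq U$, and $T$ contains the parents of all its members.

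For a pattern $y$ on $T$, let $\mathcal L(y)$ be the set of level-$(i-1)$ nodes whose path $w_1,\dots,w_{i-1}$ from the root satisfies

$$z(w_j)_T\in\mathcal T_j(T)\quad\text{and}\quad x(w_j)_T\in y+(B_j)_T\qquad(1\le j<i).$$

Applying (b) one level at a time gives $|\mathcal L(y)|\le(6n)^m$.

Let $u$ be a node at level $i-1$. Let $z$ be a vector that is typical, at level $i$, on $[d]$ and on $[d]\setminus U$. Call $(u,z)$ *covered* if there are $\alpha\in\prod_I[a_I]$ and $e\in B_i$ such that $x=x(u)+z+e$ satisfies:

- $u\in\mathcal L(x_T)$;
- for all $v\in U\setminus R$, we have $x_{\mathrm{Pa}(v)}\in D_v$ and $x_v=g_v\big(x_{\mathrm{Pa}(v)},(\alpha_I)_{I\ni\beta(v)}\big)$.

A level-$i$ node is covered if the pair formed by its parent and its increment is covered.

To count covered pairs, first choose $\alpha$ and $x_R$. The tables then determine $x_T$, in topological order. Next choose $u\in\mathcal L(x_T)$, $e$, and $z_{[d]\setminus U}$. These determine $x_{[d]\setminus U}$. The tables determine the rest of $x$, and hence $z$. By (3), the number of covered pairs is at most

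$$M_m2^{\zeta n}\cdot2^{\zeta n}\cdot(6n)^m\cdot|B_i|\cdot2^{(1-i/m)h_in+\zeta n}\ \le\ M_i2^{(1-i/m+9\varepsilon)h_in}.$$

The set of covered pairs does not depend on the level-$i$ increments. Each $u$ has $N_i$ children, and each typical $z$ has probability at most $2^{-(1-\varepsilon)h_in}$. So the number of covered nodes is a sum of independent indicators with mean at most

$$M_i2^{(s_i-i/m+11\varepsilon)h_in}=M_i2^{(11\varepsilon-\mu)h_in}\le Y.$$

Apply (C), with a union bound over the $2^Y$ certificates and then over $i$. The following holds with probability $1-o(1)$.

**(c)** For every $i$, each certificate at level $i$ covers at most a fraction $6\cdot2^{-\mu h_in/2}$ of the level-$i$ nodes.

Fix a tree satisfying (a), (b) and (c). This fixes $P$.

**Step 5: a sparse model gives a certificate.** Let $c=\min\{c_1/2,\zeta^2/18\}$ and $\delta=2^{-cn}$. Suppose that an FCM as in the statement has $\mathrm{ov}(P,Q)\ge\delta$.

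Its graph satisfies part 1 for some $i$. Otherwise, for every $i$, more than $(1-i/m)d$ vertices have more than $(i-1)d/m$ parents. That would give

$$|\mathcal G|\ge\sum_{i=2}^m\frac dm\Big(1-\frac im\Big)d=\frac{(m-1)(m-2)}{2m^2}\,d^2>(1-\eta)\binom d2.$$

Fix such an $i$ and a topological order. These determine $U$ and $T$.

Call a leaf *good* if every increment on its path is typical on $[d]$, on $T$, on $[d]\setminus U$ and on every $\mathrm{Pa}(v)$. By (a), the fraction of leaves that are not good is at most $6m(d+3)2^{-c_1n}\le\delta/4$. Let $S$ be the set of good leaves $w$ with $Q(x(w))\ge p:=\delta/(4M_m)$. Then

$$\delta\le\sum_{\text{leaves }w}\min\{1/M_m,\,Q(x(w))\}\le\frac\delta4+\frac\delta4+\frac{|S|}{M_m},$$

so $|S|\ge\delta M_m/2$.

For $|I|\le r$, let $W_I$ collect the noises $E_F$ for which $F$ meets exactly the blocks in $I$. These are $K\le\sqrt n$ independent variables. Apply Lemma 1 to the labels of the leaves in $S$. Here $J=O(n)$, so $(4J)^K=2^{o(n)}$.

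Put $a_I=|A_I|$ for $|I|\le r$, and $a_I=1$ otherwise. Then

$$\prod_Ia_I\le M_m2^{cn+o(n)}\le M_m2^{\zeta n}\le2^{3n}.$$

Each $I$ with $a_I>1$ has at most $r$ blocks, so $\sum_\beta\sum_{I\ni\beta}\log a_I\le3rn$. Since $r\le3cb$, it follows that

$$|R|\le\frac{3r}\zeta\cdot\frac{2d}b\le\zeta d.$$

Thus part 2 holds. The mechanism $f_v$ uses only those $W_I$ with $I\ni\beta(v)$. Restricting it to $D_v$ and the sets $A_I$ gives the table $g_v$ of part 3.

Consider a leaf in $S$ whose label is produced by noise values in $\prod_IA_I$. Its level-$i$ ancestor is covered: let $\alpha$ index those noise values, and let $e$ be the sum of the increments at levels $i+1,\dots,m$. The table equations hold by (1), and the other conditions hold because the leaf is good.

By Lemma 1, such leaves form a fraction at least $2^{-cn-o(n)}$ of all leaves. All level-$i$ nodes have equally many leaves below them, so at least this fraction of level-$i$ nodes is covered. This contradicts (c), because $\mu h_i/2\ge12\zeta>c$. ∎

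### A.3 Proof of Proposition 3

We find one of two small patterns in every graph with too few arrows. We then give, for each pattern, a distribution whose overlap with every model on that pattern is close to 0.

In both patterns the named vertices are distinct, except that $b=c$ is allowed.

- **Pattern I** consists of $u,v,b,c$. Neither $u$ nor $v$ has a parent among them, and $u\not\to b$, $v\not\to c$.
- **Pattern II** consists of $u,v,a,b,c$. In a topological order, $u$ is the first of them, $v$ is the second, and $a$ precedes $b$. Moreover $u\not\to a$, $u\not\to b$, $v\not\to c$.

**Lemma 2.** *A DAG on $d$ vertices with fewer than $\binom{d-1}2$ arrows contains one of the patterns.*

*Proof.* Repeatedly delete a vertex that has at most one non-child among the other remaining vertices. If this deleted all vertices, the graph would have at least $\sum_{k=2}^d(k-2)=\binom{d-1}2$ arrows. So a nonempty set remains in which each vertex has at least two non-children.

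Let $u,v$ be the first two vertices of this set in a topological order. Let $c\ne u$ be a non-child of $v$ in the set.

If $u\not\to v$, a second non-child $b$ of $u$ gives Pattern I. Otherwise $u$ has two non-children $a,b$ after $v$, with $a$ before $b$. If $c\ne a$, we have Pattern II. If $c=a$, then $(u,a,b,v)$ is Pattern I. ∎

**Lemma 3.** *Let $S$ be a finite set, $\kappa\ge1$, and $\mathcal A$ an event on which a random element $\Xi$ lies in $S$. Suppose $\Pr[\mathcal A,\Xi=\xi]\le\kappa/|S|$ for all $\xi$. Let $L_1,\dots,L_k$ be mutually independent random subsets of $S$ with $|L_j|\le\rho_j|S|$. Then*

$$\Pr\Big[\mathcal A,\ \Xi\in\bigcap_jL_j\Big]\le\kappa\,(|S|\rho_1\cdots\rho_k)^{1/k}.$$

*Proof.* Put $w_j(\xi)=\Pr[\xi\in L_j]$. The left side is at most

$$\sum_\xi\min\Big\{\frac\kappa{|S|},\prod_jw_j(\xi)\Big\}\le\Big(\frac\kappa{|S|}\Big)^{1-1/k}\sum_\xi\prod_jw_j(\xi)^{1/k}.$$

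Apply Hölder's inequality and $\sum_\xi w_j(\xi)\le\rho_j|S|$. ∎

We call $L_j$ a *list of density at most $\rho_j$*. We work in a projective plane of prime order $q$. It has $N=q^2+q+1$ points and $N$ lines, each in $q+1$ incident pairs.

**Lemma 4.** *Let a point $y$ and a line $\ell$ be independent. The probability that $y\in\ell$ and both take values of probability at most $\theta$ is at most $\sqrt{2\theta}$.*

*Proof.* Let $\alpha,\beta$ be the two laws, with all masses above $\theta$ set to zero. Two distinct points lie on exactly one line. By Cauchy–Schwarz, the square of the probability is therefore at most

$$\sum_\ell\beta(\ell)\Big(\sum_{y\in\ell}\alpha(y)\Big)^2\le\theta\sum_{y\ne y'}\alpha(y)\alpha(y')+\sum_y\alpha(y)^2\le2\theta.\qquad∎$$

**The distribution.** Let $(y,\ell)$ be a uniform incident pair. Independently, let $t$ be a uniform function from the lines to $[J]$, where now $J=N^{10}$. Put $z=(\ell,t(\ell))$. Assign values as follows.

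| | $u$ and $b$ | $v$ and $c$ | $a$ |
|---|---|---|---|
| Pattern I | $y$ | $\ell$ | |
| Pattern II | $t$ | $y$ | $z$ |

If $b=c$, that vertex takes both values.

A *placement* $\pi$ is a choice of a pattern type and of its vertices in $[d]$. There are at most $d^5$ placements. Under $P_\pi$, every variable outputs the name $\pi$, and the chosen vertices also output their values from the table. Let $P$ be the uniform mixture of the $P_\pi$.

We will show that, for large $q$, every FCM of order 2 whose graph has a pattern at $\pi$ satisfies

$$\mathrm{ov}(P_\pi,Q)\le1/(2d^5).\tag{4}$$

Summing $(P-Q)_+$ over the support of $P_\pi$ then gives $\mathrm{TV}(P,Q)\ge d^{-5}-1/(2d^5)$. With Lemma 2 and Proposition 1, this proves the proposition.

**Reduction.** Variables outside the pattern are constant under $P_\pi$. Substitute these constants in (2) and drop their equations, which only increases the right side. We may also assume that every mechanism outputs the name $\pi$ and a value of the type in the table. Define $\Xi$ as follows.

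- In Pattern I, $\Xi=(y,\ell)$, with $y=f_u(\omega_u)$ and $\ell=f_v(\omega_v)$.
- In Pattern II, $\Xi=(t,y,z)$, with $t=f_u(\omega_u)$, $y=f_v(t,\omega_v)$ and $z=f_a(y,\omega_a)$. The last expression makes sense because every parent of $a$ in the pattern carries the value $y$. Write $\ell$ for the first component of $z$.

Let $S$ be the set of values of $\Xi$ allowed by the table, so that $P_\pi$ is uniform on $S$. Put $\kappa=4d^5$. Let $\mathcal A$ be the event that:

- $\Xi\in S$;
- the equations of $b$ and $c$ hold at $\Xi$;
- the value taken by $\Xi$ has probability at most $\kappa/|S|$.

At most $|S|/\kappa$ values fail the last condition. Hence $\mathrm{ov}(P_\pi,Q)\le1/\kappa+\Pr[\mathcal A]$. It remains to show that $\Pr[\mathcal A]\to0$ as $q\to\infty$, uniformly over the models.

If $b\ne c$, fix $E_{bc}$ at a value that does not decrease $\Pr[\mathcal A]$. This leaves $\Xi$ unchanged, so Lemma 3 still applies, and it makes $\omega_b$ and $\omega_c$ independent. Put $\theta=q^{-1/4}$.

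**Pattern I.** Here $|S|=N(q+1)$. If $b\ne c$, the equation of $b$ determines $y$ from $(\ell,\omega_b)$, and the equation of $c$ determines $\ell$ from $(y,\omega_c)$. On $\mathcal A$, they place $\Xi$ in two lists of density at most $1/(q+1)$ each. If $b=c$, there is one list, of size at most 1. In both cases, $|S|$ times the product of the densities is at most $N/(q+1)$.

Given $E_{uv}$, the variables $y$ and $\ell$ are independent. List the incident pairs in which the point or the line has conditional probability above $\theta$. This list has density at most $2/(\theta N)$. By Lemma 4, it contains $\Xi$ on $\mathcal A$, except with probability $\sqrt{2\theta}$.

The lists depend on disjoint sets of noises. For large $q$, Lemma 3 gives

$$\Pr[\mathcal A]\le\sqrt{2\theta}+\kappa\Big(\frac2{\theta(q+1)}\Big)^{1/3}\longrightarrow0.$$

**Pattern II.** We proceed in four steps.

*(i) The lists of $b$ and $c$.* If $b\ne c$, the equation of $b$ determines $t$ from $(y,z,\omega_b)$. This gives a list of size at most $N(q+1)J$. The equation of $c$ determines $y$ from $(t,z,\omega_c)$, which gives a list of density at most $1/(q+1)$.

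If $b=c$, its equation determines $(t,y)$ from $(z,\omega_b)$, which gives a list of size at most $NJ$. In both cases, $|S|$ times the product of the densities is at most $NJ$.

*(ii) The noises of $u$ determine the line.* The set $Z=\{f_a(y',\omega_a):y'\text{ a point}\}$ has at most $N$ elements. Call a pair $(\ell',j)$ *popular* if $\Pr[(\ell',j)\in Z\mid E_{ua}]>N^{-2}$. For each value of $E_{ua}$ there are at most $N^3$ popular pairs.

Given $E_{ua}$, the set $Z$ is independent of $t$. So the probability that $Z$ contains an unpopular entry $(\ell',t(\ell'))$ of $t$ is at most $1/N$.

The elements of $S$ whose function $t$ has two or more popular entries form a list of density at most $(N^3/J)^2$. This list depends only on $E_{ua}$. Apply Lemma 3 to it and the list of $b$, which has size at most $N^2J$. The probability that $\mathcal A$ holds and $t$ has two popular entries is at most $\kappa(N^8/J)^{1/2}=\kappa/N$.

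Let $\ell^*$ be the line of the unique popular entry of $t$ if there is one, and a fixed line otherwise. It is a function of $\omega_u$. On $\mathcal A$, the value $z$ is an entry of $t$ that lies in $Z$. Therefore

$$\Pr[\mathcal A,\ \ell\ne\ell^*]\le(1+\kappa)/N.$$

*(iii) A list depending on $E_{uv}$.* Given $(t,E_{uv})$, the variables $y$ and $\ell^*$ are independent, since the other noises of $v$ are independent of $\omega_u$. List the elements of $S$ whose point or line has probability above $\theta$ under these conditional laws, evaluated at that element's $t$. This list has density at most $2/(\theta N)$. By Lemma 4, it contains $\Xi$ on $\mathcal A\cap\{\ell=\ell^*\}$, except with probability $\sqrt{2\theta}$.

*(iv) A list depending on $(E_{ua},E_{va})$.* Put

$$\psi(z'\mid y')=\Pr[f_a(y',\omega_a)=z'\mid E_{ua},E_{va}],\qquad z^*=(\ell^*,t(\ell^*)).$$

Both $y$ and $z^*$ are functions of $(\omega_u,\omega_v)$, which is independent of the other noises of $a$. Hence

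$$\Pr[z=z^*,\ \psi(z^*\mid y)\le\theta]\le\theta.$$

List the elements of $S$ with $\psi(z\mid y)>\theta$. Under $P_\pi$, given $y$, the value $z$ is uniform over $(q+1)J$ possibilities. So this list has density at most $1/(\theta(q+1)J)$.

The lists in (i), (iii) and (iv) depend on disjoint sets of noises. Moreover, $|S|$ times the product of their densities is at most

$$NJ\cdot\frac2{\theta N}\cdot\frac1{\theta(q+1)J}=\frac2{\theta^2(q+1)}.$$

For large $q$, Lemma 3 gives

$$\Pr[\mathcal A]\le\frac{1+\kappa}N+\sqrt{2\theta}+\theta+\kappa\Big(\frac2{\theta^2(q+1)}\Big)^{1/4}\longrightarrow0.$$

This proves (4). ∎

### A.4 Proof of Proposition 4

Put $\sigma=1/(2\Lambda+3)$. For $\xi\in\{0,\dots,D\}^d$, let $C_\xi$ be the box of sup-norm radius $\sigma$ around $\xi$. These boxes are disjoint.

Draw $H\sim P$. Given $H$, draw the $X_v$ independently from Gaussians centred at $H_v$ and truncated to $[-1,D+1]$. Choose the variance so small that $X\in C_H$ with conditional probability at least $1-\epsilon$. The law $\tilde P$ of $X$ has the required density, and $\tilde P(C_\xi)\ge(1-\epsilon)P(\xi)$.

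Take a $\Lambda$-regular FCM as in the statement. Round the output of each mechanism to a nearest element of $\{0,\dots,D\}$. This gives an FCM with the same graph and order, whose law we call $Q'$. If the original model outputs a point of $C_\xi$, then for every $v$,

$$|f_v(\xi_{\mathrm{Pa}(v)},\omega_v)-\xi_v|\le(\Lambda+1)\sigma<1/2.$$

By (2), it follows that $Q(C_\xi)\le Q'(\xi)$. Let $A$ be the union of the boxes with $P(\xi)>Q'(\xi)$. Then

$$\tilde P(A)-Q(A)\ge\mathrm{TV}(P,Q')-\epsilon\ge t-\epsilon.$$

This is the first bound.

There are finitely many possible sets $A$, and each has a boundary of $\tilde P$-measure zero. Hence no sequence of such laws $Q$ converges weakly to $\tilde P$. The Gaussian MMD metrizes weak convergence of probability measures on $\mathbb R^d$ (Simon-Gabriel et al., 2023). The infimum $\gamma$ of $\mathrm{MMD}(\tilde P,Q)$ over these models is therefore positive. ∎
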